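\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title[Classification of stabilizable systems]{Classification of the conservative systems in Banach space that are stabilizable by finite-rank $L^1$-admissible feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the closed-loop system $\dot y(t)=Ay(t)-\mu BCy(t)$ on a complex Banach space $X$, where $B$ and $C$ are unbounded $L^1$-admissible operators and the control space is finite-dimensional. We determine all the semigroups of isometries that a well-posed feedback of this form can stabilize exponentially. Up to similarity, they are the direct summands of finite families of transport equations on circles, posed in $L^1$. In particular, $X$ is finite-dimensional or isomorphic to $L^1(0,1)$, and the spectrum differs by a finite set from a finite union of arithmetic progressions. For a stabilizable semigroup of contractions, the same description holds on a complement of the strongly stable subspace. We list the conservative systems for which one input suffices, and we show that a Chern class can force arbitrarily many inputs even when the spectrum is $i\Z$ and is simple. Applications to rank-one bilinear systems and to transport on networks are given.
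\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $A$ generate a $C_0$-semigroup of contractions $S(t)$ on a complex Banach space $X\neq\{0\}$, and consider the control system
\begin{equation}\label{SL}
\dot y(t)=Ay(t)+Bu(t),\qquad y(0)=y_0\in X,
\end{equation}
with $m$ scalar inputs, so that the control space is $U=\CC^m$. The operator $B$ takes its values in the extrapolation space $X_{-1}$. An observation operator $C\in\LL(W,U)$ is given on a Banach space $W$ with $X_1\hookrightarrow W\hookrightarrow X$, where $X_1$ is $D(A)$ with the graph norm. This setting covers boundary and pointwise actuators and sensors. The feedback $u=-\mu Cy$, with gain $\mu>0$, leads to
\begin{equation}\label{SF}
\dot y(t)=Ay(t)-\mu BCy(t),\qquad y(0)=y_0,
\end{equation}
and a variable gain leads to the bilinear system
\begin{equation}\label{S}
\dot y(t)=Ay(t)+v(t)BCy(t),\qquad y(0)=y_0.
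\end{equation}
We call the system conservative if every $S(t)$ is an isometry.

In Hilbert space, the stabilization of conservative systems is governed by observability inequalities; see Haraux \cite{har} for bounded feedbacks and Ammari and Tucsnak \cite{AT} for unbounded ones. In infinite dimension a bounded feedback of finite rank never gives exponential decay \cite{gib}, whereas an $L^2$-admissible one often does. Spectral conditions for stabilizability with finitely many inputs are given in \cite{JZ,RZ}.

In Banach space, Ammari, El Alaoui and Ouzahra \cite{AEO} studied \eqref{SF} and \eqref{S} for $L^1$-admissible $B$ and $C$, with an arbitrary control space. They obtained exponential stability for small gains from an observability inequality written with the duality map, together with regularity and domain assumptions. Their framework is designed for nonreflexive spaces, since on a reflexive space an $L^1$-admissible control operator is bounded \cite{wei}. For bounded control operators, see \cite{ouz} on bilinear systems and \cite{EGST} on open-loop stabilization. For difference delay equations, $L^1$ exact controllability is characterized in \cite{CFMS} by a B\'ezout identity between measures. All these works give criteria to be checked on a given system. To our knowledge, it has not been determined which free dynamics, on which Banach spaces, can be stabilized at all in the framework of \cite{AEO}.

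We answer this question for conservative systems with finitely many inputs. The basic example is transport on a circle with a phase shift,
\begin{equation}\label{loop}
y_t=y_x\ \text{ in }(0,\ell),\qquad y(\ell,t)=\theta\,y(0,t),\qquad |\theta|=1,
\end{equation}
posed in $L^1(0,\ell)$. We call it a \emph{loop}. For well-posed $L^1$-admissible feedbacks of finite rank, we prove the following.
\begin{itemize}
\item A conservative system is stabilizable if and only if it is similar to a direct summand of finitely many loops (Theorem \ref{thm1}). Nothing is assumed about the geometry of $X$ or the spectrum of $A$. It follows that $X$ is finite-dimensional or isomorphic to $L^1(0,1)$, and that the spectrum is a finite union of arithmetic progressions up to a finite set.
\item A stabilizable semigroup of contractions is the direct sum of such a system and a strongly stable one (Theorem \ref{thm2}).
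\item The conservative systems that are stabilizable with one input form an explicit list (Theorem \ref{thm3}). No new system appears if one uses \eqref{S} with a rank-one operator and a small control $v$ depending arbitrarily on the initial state (Corollary \ref{cor1}).
\item For every $r\ge1$, there is a conservative system with simple spectrum $i\Z$ that needs exactly $r+1$ inputs (Theorem \ref{thm4}).
\end{itemize}

The main step is to turn a stabilizing control law into an idempotent matrix of measures on the Bohr compactification of $\R$. The trace of this matrix counts the eigenvalues of $A$, so Cohen's idempotent theorem \cite{coh} applies. Several ideas come from elsewhere. Averaging a projection and then using the idempotent theorem is Rudin's method \cite{rud1}, applied to ideals of $L^1(\R)$ in \cite{ros,AM}. Detecting arithmetic progressions through the Bohr compactification is due to Meyer \cite{mey}; see also \cite{KL}. We also use the Laplace transform argument of \cite{JZ,RZ}, Russell's passage from stabilizability to controllability \cite{rus}, and Swan's use of vector bundles to study projective modules \cite{swa}.

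Section 2 collects the tools and then states and proves the four theorems. Section 3 treats the bilinear system and gives examples.

\section{The main results}

\subsection{Preliminary on linear semigroups and multipliers}

We use the following notation and known results. The letter $c$ denotes constants that may change from line to line.

\begin{itemize}
\item The semigroup $S(t)$ and the resolvent $R(z)=(z-A)^{-1}$ keep their names when extended to $X_{-1}$. The extended generator is $A_{-1}$.

\item Suppose that every point of $\sigma(A)\cap i\R$ is a pole of the resolvent. These poles are simple because $S$ is bounded. So $S$ is totally ergodic and has countable imaginary spectrum, and hence it is asymptotically almost periodic \cite[Sections 5.4--5.5]{ABHN}. This means that
\begin{equation}\label{split}
X=X_r\oplus X_s,
\end{equation}
where $X_s=\{x:\ S(t)x\to0\}$ and $X_r$ is the closed span of the eigenvectors with imaginary eigenvalues. On $X_r$ the orbits are recurrent and the contractions $S(t)$ have dense range, so they extend to a group of isometries.

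\item We say that $(X,S)$ is a \emph{summand} of another semigroup $(Y,S_Y)$ if there are bounded operators $V_1:X\to Y$ and $V_2:Y\to X$ which intertwine the two semigroups and satisfy $V_2V_1=I$. Equivalently, $S$ is similar to the restriction of $S_Y$ to the range of a bounded projection commuting with $S_Y$.

\item Let $G$ be the Bohr compactification of $\R$, and let $e_\lambda(t)=e^{i\lambda t}$. The space $L^1(G)$ is the completion of the finite sums $f=\sum a_\lambda e_\lambda$ for the norm
$$\|f\|_{L^1(G)}=\lim_{t\to\infty}\frac1t\int_0^t|f(s)|\,ds.$$
For $\Lambda\subset\R$, let $L^1_\Lambda$ be the closed span of $\{e_\lambda:\lambda\in\Lambda\}$, equipped with the translation group $f\mapsto f(\cdot+t)$. If $\Lambda=\beta+\alpha\Z$, $\ell=2\pi/\alpha$ and $\theta=e^{i\beta\ell}$, then $L^1_\Lambda$ is the loop \eqref{loop}, which we write as
$$Y(\ell,\theta)=\{f\in L^1_{\rm loc}(\R):\ f(\cdot+\ell)=\theta f\}.$$
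In particular $L^1_\Z=L^1(\T)$, where $\T=\R/2\pi\Z$.

\item A \emph{multiplier} with \emph{symbol} $a$ is a bounded operator on $L^1(G)$ such that $e_\lambda\mapsto a(\lambda)e_\lambda$. By Wendel's theorem \cite[Section 3.8]{rud2}, the multipliers are the operators $f\mapsto\int f(\cdot+g)\,d\nu(g)$, where $\nu$ is a finite measure on $G$. Their composition corresponds to convolution of measures. The same holds on $\T$.

\item We call $\Lambda\subset\R$ \emph{arithmetic} if it differs by a finite set from a finite, possibly empty, union of progressions $\beta_j+\alpha_j\Z$ with $\alpha_j>0$. By Cohen's theorem \cite{coh}, $\mathbf 1_\Lambda$ is a symbol if and only if $\Lambda$ belongs to the ring generated by the cosets of all subgroups of $\R$. By a theorem of Rosenthal \cite{ros} (see also \cite{KL}), the discrete sets in this ring are the arithmetic ones. Thus, for locally finite $\Lambda$,
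\begin{equation}\label{CR}
\mathbf 1_\Lambda\text{ is a symbol}\iff\Lambda\text{ is arithmetic}.
\end{equation}

\item By the theorem of Host and Parreau \cite{HP}, a multiplier with closed range is the product of an idempotent multiplier and an invertible one.

\item By Pe\l czy\'nski's decomposition method \cite{pel}, if $X$ and $L^1(0,1)$ are each isomorphic to a complemented subspace of the other, then they are isomorphic.
\end{itemize}

\subsection{The stabilization results}

Throughout, $U=\CC^m$ with $m<\infty$, and $B\in\LL(U,X_{-1})$. We work with the admissibility and compatibility assumptions of \cite{AEO}, for some $T>0$.

\medskip
$(h_1)$ Admissibility of $B$: with $\Phi_tu=\int_0^tS(t-s)Bu(s)\,ds$, we have $\Phi_Tu\in X$ for all $u\in L^1(0,T;U)$.

\medskip
$(h_2)$ Admissibility of $C$: $\int_0^T|CS(t)x|\,dt\le c\|x\|$ for all $x\in D(A)$.

\medskip
$(h_3)$ Joint admissibility: $R(1)BU\subset W$, and $\int_0^T|C\Phi_tu|\,dt\le c\|u\|_1$ for all $u\in W^{2,1}(0,T;U)$ with $u(0)=u'(0)=0$.

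\medskip
These properties then hold for every $T$. Since $S$ is contractive, cutting $(0,t)$ into intervals of length at most $T$ shows that
$$M:=\sup_{t>0}\|\Phi_t\|_{\LL(L^1,X)}<\infty.$$
Let $\Psi_t:X\to L^1(0,t;U)$ and $F_t:L^1(0,t;U)\to L^1(0,t;U)$ be the bounded extensions of $x\mapsto CS(\cdot)x$ and $u\mapsto C\Phi_{(\cdot)}u$.

We say that \eqref{SF} is \emph{well posed} if $(h_1)$--$(h_3)$ hold and $I+\mu F_T$ is invertible. The last condition is automatic for small $\mu$. By the Weiss--Staffans theorem (\cite[Theorem 3.1 and its proof]{ABE}, \cite[Chapter 7]{sta}), $I+\mu F_t$ is then invertible for all $t$, and $(A_{-1}-\mu BC)|_X$ generates the semigroup
\begin{equation}\label{WS}
S_\mu(t)=S(t)-\mu\Phi_t(I+\mu F_t)^{-1}\Psi_t.
\end{equation}
We say that $S$ is \emph{stabilizable with $m$ inputs} if $W$, $B$, $C$ and $\mu$ can be chosen so that \eqref{SF} is well posed and $S_\mu$ is exponentially stable. This notion is invariant under similarity. After renorming, our results therefore cover bounded groups and bounded semigroups.

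For the necessary conditions, the following weaker property is enough.

\medskip
$(h_4)$ Linear open-loop stabilizability: there are $\tau>0$ and a bounded linear operator $H:X\to L^1(0,\tau;U)$ such that $\|S(\tau)+\Phi_\tau H\|<1$.

\medskip
This assumption says nothing about how the control $Hy_0$ is produced. It may come from a dynamic, delayed or time-varying linear controller.

Our main result is the following classification.

\begin{theorem}\label{thm1}
For a $C_0$-semigroup of isometries $S$ on $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is stabilizable with finitely many inputs.
\item[(ii)] Assumptions $(h_1)$ and $(h_4)$ hold for some $m$ and some $B$.
\item[(iii)] $S$ is a summand of a finite direct sum of loops.
\end{enumerate}
In this case $S$ extends to a group, $\sigma(A)=i\Lambda$ with $\Lambda$ arithmetic, and $X$ is finite-dimensional or isomorphic to $L^1(0,1)$. Moreover, for every $B$ as in {\rm(ii)}, there are $W$, $C$ and $\mu_0>0$ such that \eqref{SF} is well posed and exponentially stable for all $\mu\in(0,\mu_0)$.
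\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from \eqref{WS} at a large time. In Steps 1--6 we assume (ii) and prove all the other assertions. Step 7 proves (iii)$\Rightarrow$(ii).

\medskip
\emph{Step 1. The spectrum is discrete.}
At first we only use that $S$ is contractive. Put $Z=S(\tau)+\Phi_\tau H$. For $x\in X$, let $u_x$ be the control equal to $(HZ^kx)(\cdot-k\tau)$ on $[k\tau,(k+1)\tau)$, and let $y_x(t)=S(t)x+\Phi_tu_x$. Then $y_x(k\tau)=Z^kx$. Since $\|Z\|<1$, there is $\varepsilon>0$ such that
$$\int_0^\infty e^{\varepsilon t}\big(\|y_x(t)\|+|u_x(t)|\big)\,dt\le c\|x\|.$$
The Laplace transforms satisfy
$$(z-A_{-1})\widehat y_x(z)=x+B\widehat u_x(z),\qquad \operatorname{Re}z>-\varepsilon.$$
If $\widehat u_x(z)=0$, it follows that $\widehat y_x(z)\in D(A)$ and that $x$ is in the range of $z-A$. This range thus contains a closed subspace of codimension at most $m$. So it is closed and has codimension at most $m$.

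Hence $z-A\in\LL(X_1,X)$ is semi-Fredholm for $\operatorname{Re}z>-\varepsilon$. It is invertible for $\operatorname{Re}z>0$, so its index is always zero. By the analytic Fredholm theorem, the spectrum in the half-plane $\operatorname{Re}z>-\varepsilon$ consists of poles and has no accumulation point there. Put
$$\Lambda=\{\lambda\in\R:\ i\lambda\in\sigma(A)\},\qquad X_\lambda=\ker(i\lambda-A),\qquad d(\lambda)=\dim X_\lambda.$$
Then $\Lambda$ is locally finite, $1\le d\le m$ on $\Lambda$, and \eqref{split} holds.

Since $S$ is isometric, $X_s=\{0\}$. So $S$ extends to a group of isometries and $\sigma(A)=i\Lambda$. The linear span $\mathcal D$ of the spaces $X_\lambda$ is dense in $X$. It is invariant under $S$, so it is also dense in $X_1$.

\medskip
\emph{Step 2. Construction of an observation operator.}
Put
$$\Gamma_tu=S(-t)\Phi_tu=\int_0^tS(-s)Bu(s)\,ds,\qquad \|\Gamma_t\|\le M.$$
The operator $\Gamma_\tau H=S(-\tau)Z-I$ is invertible. Therefore $E=H(\Gamma_\tau H)^{-1}$ satisfies
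\begin{equation}\label{E}
\Gamma_\tau E=I.
\end{equation}
Define a linear map $K:\mathcal D\to U$ by
$$Kx=\int_0^\tau e^{-i\lambda s}(Ex)(s)\,ds,\qquad x\in X_\lambda.$$
Let $x=\sum x_\lambda\in\mathcal D$, with $x_\lambda\in X_\lambda$, and put $h(r,s)=\sum e^{i\lambda r}(Ex_\lambda)(s)$. Then
$$h(r,\cdot)=ES(r)x,\qquad KS(t)x=\int_0^\tau h(t-s,s)\,ds.$$
By Fubini's theorem, for every $L>0$,
\begin{equation}\label{Kadm}
\int_0^L|KS(t)x|\,dt\le\int_{-\tau}^L\|ES(r)x\|_1\,dr\le(L+\tau)\|E\|\,\|x\|.
\end{equation}

Next, let $g(t)=\int_0^\tau h(t-s,s)\mathbf 1_{[0,L]}(t-s)\,ds$. This function vanishes outside $[0,L+\tau]$, and \eqref{E} gives
$$\Gamma_{L+\tau}g=\int_0^LS(-r)\,\Gamma_\tau ES(r)x\,dr=Lx.$$
For $s\in[0,\tau]$, the numbers $\mathbf 1_{[0,L]}(r)$ and $\mathbf 1_{[0,L]}(r+s)$ are equal unless $r\in[-\tau,0]\cup[L-\tau,L]$. Hence
$$\|g-\mathbf 1_{[0,L]}KS(\cdot)x\|_1\le2\tau\|E\|\,\|x\|.$$
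We now fix $L=4\tau M\|E\|$ and apply $\Gamma_{L+\tau}$ to obtain
\begin{equation}\label{gram}
\|\Gamma_L(KS(\cdot)x)-Lx\|\le\tfrac L2\|x\|.
\end{equation}

Finally, $|Kx|\le\int_0^1(|KS(t)x|+|KS(t)Ax|)\,dt\le c\|x\|_{X_1}$. So $K$ extends to an element of $\LL(X_1,U)$, and \eqref{Kadm} and \eqref{gram} hold for all $x\in D(A)$.

\medskip
\emph{Step 3. The stabilizing feedback.}
Let $W=D(A)+R(1)BU$. We norm it as $X_1\oplus W_0$, where $W_0\subset R(1)BU$ is a finite-dimensional complement of $D(A)$ in $W$.

For $u\in U$ and $n\ge1$ we have $nR(n)Bu=\int_0^\infty S(t)B(ne^{-nt}u)\,dt$, and therefore $\|nR(n)Bu\|\le M|u|$. With $\rho_n=(nR(n))^2$ it follows that
$$\rho_nB\in\LL(U,X_1),\qquad\|\rho_nB\|_{\LL(U,X)}\le M.$$
In particular, $\rho_nR(1)Bu=R(1)\rho_nBu$ is bounded in $X_1$ as $n\to\infty$. So a subsequence of $K\rho_n$ converges on $W_0$. On $X_1$, the sequence $K\rho_n$ converges pointwise to $K$. Along the subsequence, the limit $Cw=\lim K\rho_nw$ thus defines an extension $C\in\LL(W,U)$ of $K$. Assumption $(h_2)$ follows from \eqref{Kadm}.

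Let $u$ be as in $(h_3)$, with $T=L$. Integration by parts gives
$$\Phi_tu=R(1)\big(Bu(t)+\Phi_t(u-u')\big)\in W.$$
Moreover $K\rho_n\Phi_tu=\int_0^tKS(t-s)\rho_nBu(s)\,ds$. By Fatou's lemma, Fubini's theorem and \eqref{Kadm},
$$\int_0^L|C\Phi_tu|\,dt\le(L+\tau)\|E\|\,M\,\|u\|_1.$$
So $(h_3)$ holds, and \eqref{SF} is well posed for small $\mu$. By \eqref{WS},
$$S(-L)S_\mu(L)=I-\mu\Gamma_L\Psi_L+O(\mu^2)$$
in operator norm. With \eqref{gram}, this gives $\|S_\mu(L)\|\le1-\mu L/2+O(\mu^2)<1$ for all small $\mu>0$. This proves (i) and the last assertion of the theorem.

\medskip
\emph{Step 4. The spectrum is arithmetic.}
For $x=\sum x_\lambda\in\mathcal D$, let $\Theta x=\sum e_\lambda Kx_\lambda$. This is the function $t\mapsto KS(t)x$. Since \eqref{Kadm} holds on intervals of every length, $\Theta$ extends to an operator $X\to L^1(G;U)$ of norm at most $\|E\|$.

For $\lambda\in\R$, the strong limit
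$$\Pi_\lambda=\lim_{t\to\infty}\frac1t\int_0^te^{i\lambda s}S(-s)\,ds$$
exists on $\mathcal D$, hence on $X$ and on $X_{-1}$. It is a projection onto $X_\lambda$, and it is zero if $\lambda\notin\Lambda$. For a finite sum $f=\sum e_\lambda u_\lambda$ with $u_\lambda\in U$, put
$$\Gamma f=\sum\Pi_\lambda Bu_\lambda\in\mathcal D.$$
Then $t^{-1}\Gamma_tf\to\Gamma f$ in $X_{-1}$. The operator $nR(n)$ is continuous from $X_{-1}$ to $X$ and contractive on $X$. Hence
$$\|nR(n)\Gamma f\|\le\liminf_{t\to\infty}t^{-1}\|\Gamma_tf\|\le M\|f\|_{L^1(G;U)}.$$
Letting $n\to\infty$, we see that $\Gamma$ extends to a bounded operator $L^1(G;U)\to X$.

Both $\Theta$ and $\Gamma$ intertwine $S$ with the translations. For $x\in X_\lambda$, applying $\Pi_\lambda$ to $x=\Gamma_\tau Ex$ gives $x=\Pi_\lambda BKx$. Therefore
\begin{equation}\label{retract}
\Gamma\Theta=I.
\end{equation}
The projection $P=\Theta\Gamma$ on $L^1(G;U)$ satisfies $P(e_\lambda u)=e_\lambda K\Pi_\lambda Bu$. So its entries $P_{jk}$ are multipliers, and the symbol of $\sum_jP_{jj}$ is
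$$\operatorname{tr}(K\Pi_\lambda B)=\operatorname{tr}\big(\Pi_\lambda BK|_{X_\lambda}\big)=d(\lambda).$$
The symbols form an algebra. Hence $\mathbf 1_\Lambda=1-\prod_{j=1}^m(1-d/j)$ is a symbol, and $\Lambda$ is arithmetic by \eqref{CR}.

\medskip
\emph{Step 5. Proof of {\rm(iii)}.}
Cover $\Lambda$ by finitely many progressions $\Lambda_1,\dots,\Lambda_N$. Let $Q_j$ be the multiplier with symbol $\mathbf 1_{\Lambda_j}\prod_{k<j}(1-\mathbf 1_{\Lambda_k})$. The space $Y=\bigoplus_j(L^1_{\Lambda_j})^m$ is a sum of $mN$ loops. Define
$$V_1x=(Q_j\Theta x)_j,\qquad V_2(f_j)_j=\Gamma\Big(\sum_jf_j\Big).$$
These operators are bounded and intertwine the two groups. Since $\sum_jQ_j\Theta=\Theta$, identity \eqref{retract} gives $V_2V_1=I$.

\medskip
\emph{Step 6. The state space.}
By Step 5, $X$ is isomorphic to a complemented subspace of $L^1(0,1)$. Suppose that $\dim X=\infty$. Then $\Lambda$ is infinite, so it contains all but finitely many points of a progression $\beta+\alpha\Z$. Identify $L^1_{\beta+\alpha\Z}$ isometrically with $L^1(\T)$ through $e_{\beta+\alpha n}\mapsto e_n$. On this space $P_{jj}$ is given by a measure $\nu_j$ on $\T$. The mass of a measure at $0$ is the mean value of its symbol, so
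$$\sum_j\nu_j(\{0\})=\lim_{k\to\infty}\frac1{2k+1}\sum_{|n|\le k}d(\beta+\alpha n)\ge1.$$
Choose $j$ with $a=\nu_j(\{0\})\ne0$, and an arc $\Omega$ so short that
$$|\nu_j|\big((\Omega-\Omega)\setminus\{0\}\big)<|a|.$$
The operator $f\mapsto\mathbf 1_\Omega P_{jj}f$ on $L^1(\Omega)$ is at distance less than $|a|$ from $aI$, so it is invertible. It factors through $X$, because $P=\Theta\Gamma$ does. Thus $L^1(\Omega)$ is isomorphic to a complemented subspace of $X$. By Pe\l czy\'nski's method, $X$ is isomorphic to $L^1(0,1)$.

\medskip
\emph{Step 7. Proof of {\rm(iii)}$\Rightarrow${\rm(ii)}.}
The extrapolation space of a loop $Y(\ell,\theta)$ consists of the distributions $f-f'$ with $f\in Y(\ell,\theta)$. Taking $f(\xi)=e^\xi$ on $(0,\ell)$, we see that it contains $b=\sum_{k\in\Z}\theta^k\delta_{k\ell}$. For the control operator $u\mapsto ub$, and for $u\in L^1(0,t)$ extended by zero,
\begin{equation}\label{comb}
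\Gamma_tu=\sum_{k\in\Z}\theta^ku(\cdot-k\ell).
\end{equation}
So $(h_1)$ holds, and $f\mapsto\mathbf 1_{(0,\ell)}f$ is a right inverse of $\Gamma_t$ for $t\ge\ell$.

On a sum $Y$ of $N$ loops we use one input for each loop. This gives an admissible operator $B_Y$ and a bounded operator $E_Y$ with $\Gamma^Y_\tau E_Y=I$ for some $\tau$. Let $X$ be a summand of $Y$. The operator $V_2$ intertwines the resolvents, so it extends to the extrapolation spaces. Put $B=V_2B_Y$ and $H=-E_YV_1$. Then $\Phi_t=V_2\Phi_t^Y$, and
$$S(\tau)+\Phi_\tau H=V_2S_Y(\tau)(I-\Gamma_\tau^YE_Y)V_1=0.$$
Hence (ii) holds with $N$ inputs.
\end{proof}

\begin{remark}
The operator $C$ of Step 3 satisfies the observability inequality used in \cite{AEO}. Let $J$ be the duality map, $x\in D(A)$ and $x^*\in J(x)$. Then $\phi(t)=S(-t)^*x^*$ belongs to $J(S(t)x)$. By \eqref{gram} and Fatou's lemma for bounded sequences,
$$\int_0^L\limsup_{n\to\infty}\operatorname{Re}\langle nR(n)BCS(t)x,\phi(t)\rangle\,dt\ \ge\ \operatorname{Re}\langle\Gamma_L\Psi_Lx,x^*\rangle\ \ge\ \tfrac L2\|x\|^2.$$
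This is assumption $(h_5)'$ of \cite{AEO} along the selection $\phi$. For conservative systems with finitely many inputs it is therefore necessary for stabilizability, provided one is free to choose $C$.
\end{remark}

For a semigroup of contractions, the classification applies to the part of the motion that does not decay.

\begin{theorem}\label{thm2}
Let $S$ be a $C_0$-semigroup of contractions that is stabilizable with finitely many inputs, or merely satisfies $(h_1)$ and $(h_4)$. Then $X=X_r\oplus X_s$, where $S$ is strongly stable on $X_s$ and is a summand of finitely many loops on $X_r$. Moreover, $\sigma(A)\cap i\R=i\Lambda$ with $\Lambda$ arithmetic. If $\Lambda$ is infinite, then $X_r$ is isomorphic to $L^1(0,1)$.
\end{theorem}

\begin{proof}
Step 1 above gives \eqref{split} and shows that $\sigma(A)\cap i\R$ consists of eigenvalues. We may assume that $X_r\ne\{0\}$. Let $Q$ be the projection onto $X_r$ along $X_s$. It commutes with $S$, and
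$$\|Qx\|=\lim_{t\to\infty}\|S(t)Qx\|=\lim_{t\to\infty}\|S(t)x\|\le\|x\|.$$
It extends to an operator from $X_{-1}$ to the extrapolation space of $X_r$. The control operator $QB$ satisfies $(h_1)$ on $X_r$, with control maps $Q\Phi_t$. For $x\in X_r$,
$$S(\tau)x+Q\Phi_\tau Hx=Q\big(S(\tau)+\Phi_\tau H\big)x.$$
So $(h_4)$ holds on $X_r$, and Theorem \ref{thm1} applies there.
\end{proof}

In particular, every orbit of such a semigroup is, up to a term tending to zero, a finite sum of functions $e^{i\beta_jt}\varphi_j(t)$ with $\varphi_j$ continuous and periodic. Theorem \ref{thm2} is a necessary condition only: we do not classify the strongly stable part.

We turn to the number of inputs. By the last assertion of Theorem \ref{thm1}, a conservative system is stabilizable with $m$ inputs exactly when $(h_1)$ and $(h_4)$ hold with the same $m$. For $m=1$ the list is explicit.

\begin{theorem}\label{thm3}
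A $C_0$-semigroup of isometries is stabilizable with one input if and only if it is similar to the translation group on $L^1_\Lambda$, where $\Lambda$ differs by a finite set from $\{\beta_1,\dots,\beta_r\}+\alpha\Z$ for some $\alpha>0$, $r\ge0$ and $\beta_j\in\R$.
\end{theorem}

\begin{proof}
Let $m=1$ in the proof of Theorem \ref{thm1}. Then $P$ has symbol $\mathbf 1_\Lambda$, so $\Theta$ is an isomorphism from $X$ onto $L^1_\Lambda$. By \eqref{gram},
\begin{equation}\label{obs}
\|x\|\le c\int_0^L|(\Theta x)(t)|\,dt,\qquad x\in\mathcal D.
\end{equation}
For distinct $\lambda,\lambda'\in\Lambda$, choose $x$ with $\Theta x=e_\lambda-e_{\lambda'}$. Then
$$1\le\|\Theta x\|\le c\int_0^L|e^{i\lambda t}-e^{i\lambda't}|\,dt\le c|\lambda-\lambda'|.$$
So $\Lambda$ has a uniform gap. Two progressions with incommensurable steps have at most one common point. By Kronecker's theorem, they contain arbitrarily close pairs of points outside every bounded set. Hence the progressions that make up $\Lambda$ have commensurable steps, and $\Lambda$ has the stated form.

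Conversely, let $\Lambda$ have this form. After adding finitely many $\beta_j$, we may assume that $\Lambda\subset\{\beta_1,\dots,\beta_r\}+\alpha\Z$, with the $\beta_j$ distinct modulo $\alpha$. By \eqref{CR}, the indicator of each set $\Lambda\cap(\beta_j+\alpha\Z)$ is a symbol. So $L^1_\Lambda$ is a summand of $Y=\bigoplus_jY(\ell,\theta_j)$, where $\ell=2\pi/\alpha$ and the numbers $\theta_j=e^{i\beta_j\ell}$ are distinct. Apply the same scalar input to all these loops. By \eqref{comb}, the $j$-th component of $\Gamma^Y_{r\ell}u$ at $\xi\in(0,\ell)$ is
$$\sum_{k=0}^{r-1}\theta_j^{-k}u(\xi+k\ell).$$
The Vandermonde matrix $(\theta_j^{-k})$ is invertible, so $\Gamma^Y_{r\ell}$ is an isomorphism. As in Step 7, $(h_1)$ and $(h_4)$ hold on $L^1_\Lambda$ with one input.
\end{proof}

With several inputs, the spectrum and its multiplicities no longer determine the system.

\begin{theorem}\label{thm4}
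For every $r\ge1$, there is a $2\pi$-periodic $C_0$-group of isometries on a space isomorphic to $L^1(0,1)$, with $\sigma(A)=i\Z$ and all eigenvalues simple, which is stabilizable with $r+1$ inputs but not with fewer.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be a complex line bundle over $\T^{2r}$ with first Chern class
$$c_1=\frac1{4\pi^2}\sum_{j=1}^r[dz_{2j-1}\wedge dz_{2j}].$$
Then $c_1^r\neq0$ in real cohomology. The base has dimension $2r$, so by cellular approximation $\mathcal E$ is induced by a smooth map into $\CC P^r$. We may thus take its fibre at $z$ to be the range of a smooth rank-one orthogonal projection on $\CC^{r+1}$,
$$p(z)=\sum_{k\in\Z^{2r}}p_ke^{ik\cdot z},\qquad\sum_k\|p_k\|<\infty.$$
Choose $\omega\in\R^{2r}$ such that $\omega_1,\dots,\omega_{2r},2\pi$ are rationally independent. The matrix of measures $\kappa=\sum_kp_k\delta_{k\cdot\omega}$ on $\T$ has symbol $p(n\omega)$, $n\in\Z$. So it defines a projection $P_\kappa$ on $L^1(\T;\CC^{r+1})$.

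Let $X$ be the range of $P_\kappa$, with the translation group. Its spectrum is $i\Z$, and the eigenspace at $in$ is the line $e_n\operatorname{ran}p(n\omega)$. It is a summand of $r+1$ loops. By Steps 7, 3 and 6 above, it is stabilizable with $r+1$ inputs and is isomorphic to $L^1(0,1)$.

Suppose that $m$ inputs suffice, and take $\Theta$ and $\Gamma$ from Step 4. Since $\Lambda=\Z$, the range of $\Theta$ lies in $L^1(\T;\CC^m)$. The operator $\Theta P_\kappa$, and the restriction of $\Gamma$ to $L^1(\T;\CC^m)$, commute with translations. They are therefore given by matrices of measures $\eta$ and $\gamma$ on $\T$, of sizes $m\times(r+1)$ and $(r+1)\times m$. By \eqref{retract}, $\gamma*\eta=\kappa$.

The continuous measures form an ideal and $\kappa$ is discrete, so the discrete parts satisfy $\gamma_d*\eta_d=\kappa$. By truncation we find finitely supported $\gamma'$ and $\eta'$ such that
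\begin{equation}\label{trunc}
\sum_{a\in\T}\big\|(\gamma'*\eta'-\kappa)(\{a\})\big\|<1.
\end{equation}
Let $D\subset\T$ be the group generated by the $\omega_j$ and the atoms of $\gamma'$ and $\eta'$. Since $\mathbb Q^{2r}$ is divisible, the homomorphism $k\cdot\omega\mapsto k$ extends to a homomorphism $D\to\mathbb Q^{2r}$. Since $D$ is finitely generated, we can clear denominators. This gives an integer $N\ge1$ and a homomorphism $\psi:D\to\Z^{2r}$ with $\psi(k\cdot\omega)=Nk$.

The substitution $\delta_a\mapsto e^{i\psi(a)\cdot z}$ turns convolutions into products. It sends $\gamma'$ and $\eta'$ to continuous matrix functions $g_1$ and $g_2$, and $\kappa$ to $p(Nz)$. By \eqref{trunc},
$$\|g_1(z)g_2(z)-p(Nz)\|<1,\qquad z\in\T^{2r}.$$
So $g_2(z)$ is injective on the range of $p(Nz)$. The pull-back of $\mathcal E$ under $z\mapsto Nz$ therefore embeds in the trivial bundle of rank $m$, and is induced by a map into $\CC P^{m-1}$. Its Chern class $N^2c_1$ must then satisfy $(N^2c_1)^m=0$. Since $c_1^r\ne0$, we conclude that $m\ge r+1$.
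\end{proof}

\section{Applications}

\subsection{Stabilization of unbounded bilinear systems}

Let $B$ and $C$ satisfy $(h_1)$--$(h_3)$, and fix $\mu>0$ with $\mu\|F_T\|<1$. For a measurable control with $|v|\le\mu$, the solution of \eqref{S} on $[0,\tau]$ is defined by
$$y(t)=S(t)y_0+\Phi_tu,\qquad u=v\,(\Psi_\tau y_0+F_\tau u).$$
The operator $F_\tau$ is causal and time-invariant. So the second equation is solved by the contraction principle on successive intervals of length $T$, and
\begin{equation}\label{ubound}
\|u\|_1\le c\|\Psi_\tau y_0\|_1,
\end{equation}
with $c$ independent of $v$ and $y_0$.

If a single function $v$ gives uniform exponential decay for all initial states, then $(h_4)$ holds and Theorems \ref{thm1} and \ref{thm2} apply. This covers the switching feedback of \cite{AEO}, whose closed loop is \eqref{SF}. If $v$ depends on the state, then $u$ is no longer linear in $y_0$. We can treat this case when the control operator has rank one.

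\begin{corollary}\label{cor1}
Let $S$ be a $C_0$-semigroup of isometries, let $m=1$, and let $B$, $C$ and $\mu$ be as above. Suppose that there are $\tau>0$ and $q<1$ such that every $y_0\in X$ admits a control $|v|\le\mu$ for which $\|y(\tau)\|\le q\|y_0\|$. Then $S$ is similar to one of the groups listed in Theorem \ref{thm3}.
\end{corollary}

\begin{proof}
By \eqref{ubound},
$$(1-q)\|y_0\|\le\|\Phi_\tau u\|\le c\|\Psi_\tau y_0\|_1.$$
So $\|\Psi_\tau x\|_1$ is an equivalent norm on $X$. The operator $\Psi_\tau$ maps $X_1$ boundedly into $W^{1,1}(0,\tau)$, which is compactly embedded in $L^1(0,\tau)$. Hence $A$ has compact resolvent. By \eqref{split}, $S$ extends to a group, $\sigma(A)=i\Lambda$ with $\Lambda$ locally finite, and the span $\mathcal D$ of the eigenvectors is dense.

Put $\Theta x=CS(\cdot)x$ for $x\in\mathcal D$. Applying the equivalence of norms to $S(k\tau)x$ and averaging over $k$, we see that $\Theta$ extends to an isomorphism from $X$ onto $L^1_\Lambda$. The construction of $\Gamma:L^1(G)\to X$ in Step 4 did not use $(h_4)$, so it applies here. We claim that $\Gamma$ is onto.

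Let $y_0\ne0$, and let $u$ be associated with the control given by the hypothesis. Then
$$\|y_0+\Gamma_\tau u\|\le q\|y_0\|,\qquad\|u\|_1\le c\|y_0\|.$$
Let $k_n=\sum_\lambda a_n(\lambda)e_\lambda$ be Bochner--Fej\'er kernels for the countable set $\Lambda$. These are nonnegative trigonometric polynomials of mean $1$ such that $a_n(\lambda)\to1$ for $\lambda\in\Lambda$. The operators
$$\Sigma_n=\sum_\lambda a_n(\lambda)\Pi_\lambda=\lim_{t\to\infty}\frac1t\int_0^tk_n(s)S(-s)\,ds$$
are contractions on $X$. They tend to $I$ on $\mathcal D$, hence strongly on $X$. The polynomials $f_n=\int_0^\tau k_n(\cdot-s)u(s)\,ds$ satisfy
$$\|f_n\|_{L^1(G)}\le\|u\|_1,\qquad\Gamma f_n=\Sigma_n\Gamma_\tau u\to\Gamma_\tau u.$$
So there is $f\in L^1(G)$ with $\|f\|\le c\|y_0\|$ and $\|y_0-\Gamma f\|\le\frac{1+q}2\|y_0\|$. Iterating on the remainder proves the claim.

The multiplier $\Theta\Gamma$ thus has the closed range $L^1_\Lambda$, and its symbol is nonzero exactly on $\Lambda$. By the Host--Parreau theorem, $\mathbf 1_\Lambda$ is a symbol. So $\Lambda$ is arithmetic by \eqref{CR}. Finally, \eqref{obs} holds with $L=\tau$, and the gap argument in the proof of Theorem \ref{thm3} gives the required form of $\Lambda$.
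\end{proof}

\subsection{Examples}

\begin{example}
On the circle, the Schr\"odinger, beam, Airy and Klein--Gordon equations have the frequency sets
$$\{n^2\},\qquad\{\pm n^2\},\qquad\{n^3\},\qquad\{\pm\sqrt{n^2+1}\},\qquad n\in\Z.$$
None of them is arithmetic. The first three are infinite and have density zero. If the fourth contained $\beta+\alpha k$ for all large $k$, the distance from $\beta+\alpha k$ to $\Z$ would tend to zero. Then $\alpha$ and $\beta$ would be integers, whereas $\sqrt{n^2+1}\notin\Z$ for $n\ne0$.

By Theorem \ref{thm2}, no bounded semigroup with one of these frequency sets, on any Banach space, is stabilizable with finitely many $L^1$-admissible inputs. This is specific to the exponent $1$: with $L^2$-admissibility, the diagonal group on $\ell^2$ with frequencies $\pm n^2$, $n\ge1$, is stabilized by one collocated feedback, by Ingham's inequality and the criterion of \cite{AT}.

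The obstruction is not a lack of controllability. For any nonempty $\Lambda\subset\Z$, the translation group on $L^1(\T)/L^1_{\Z\setminus\Lambda}$ has frequency set $\Lambda$. As a quotient of a loop, it is exactly controllable in time $2\pi$ with one $L^1$-admissible input.
\end{example}

\begin{example}
Consider transport on a finite network,
$$
\left\{
\begin{array}{ll}
\partial_ty_j=\partial_xy_j, & \text{in }(0,\ell_j)\times(0,\infty),\\[2pt]
y_j(\ell_j,t)=\sum_{k=1}^m a_{jk}\,y_k(0,t)+u_j(t), & t>0,\quad j=1,\dots,m,
\end{array}
\right.
$$
on $X=\bigoplus_jL^1(0,\ell_j)$, with arbitrary lengths and an arbitrary complex matrix $(a_{jk})$. Take $W=\bigoplus_jW^{1,1}(0,\ell_j)$ and $(Cy)_j=\sum_ka_{jk}y_k(0)$. For $T<\min_j\ell_j$, the method of characteristics gives $(h_1)$--$(h_3)$ with $F_T=0$. The feedback $u=-Cy$ cancels the incoming values, so the closed loop vanishes at time $\max_j\ell_j$.

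Theorem \ref{thm2} therefore applies, after renorming, whenever the uncontrolled semigroup is bounded. In that case the real roots $\lambda$ of
$$\det\big(\delta_{jk}e^{i\lambda\ell_j}-a_{jk}\big)=0$$
form an arithmetic set. Moreover, every solution is asymptotic to a finite sum of functions $e^{i\beta_jt}\varphi_j(t)$ with $\varphi_j$ periodic. Asymptotic periodicity of flows in networks was obtained in \cite{KS} from Perron--Frobenius theory. Here no positivity is needed.

The decay on $X_s$ need not be exponential. For $m=2$, $a_{jk}=1/2$ and lengths $1$ and $\sqrt2$, the semigroup is contractive and its eigenvalues solve $e^{-z}+e^{-\sqrt2z}=2$. The only imaginary root is $0$. By the theorems of Kronecker and Hurwitz, there are other roots with real parts tending to zero.
\end{example}

\begin{example}
Let $\nu$ be a finite measure on $\T$, and consider
$$y_t=y_x+u(t)\,\nu\qquad\text{in }L^1(\T).$$
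Here $\Gamma_{2\pi}u=\nu*u$, so $(h_1)$ holds. If $\nu$ is invertible for convolution, then $(h_4)$ holds and Theorem \ref{thm1} provides a stabilizing feedback. Conversely, suppose that a well-posed stabilizing feedback exists. On $L^1(\T)$, the operator $\Gamma$ is convolution by $\nu/2\pi$ and $\Theta$ is a multiplier, so \eqref{retract} shows that $\nu$ is invertible.

By the Wiener--Pitt phenomenon \cite[Section 6.4]{rud2}, there are noninvertible measures with $\inf_n|\widehat\nu(n)|>0$. Such an actuator acts uniformly on all the modes, and yet no well-posed feedback through it stabilizes the system exponentially.
\end{example}

\end{document}
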